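\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vt}{\vartheta}
\newcommand{\ep}{\epsilon}
\newcommand{\hf}{\widehat f}
\newcommand{\ha}{\widehat a}
\newcommand{\op}{\mathrm{op}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{Learning the Noise Level Rules Out Overconfidence\\
in High-Dimensional Bayesian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the posterior predictive variance of a Bayesian regression model with the test error of its posterior mean, when the model is misspecified and the posterior need not contract. Suppose that the noise variance has its own independent prior, bounded away from zero, and that the functions in the model take asymptotically Gaussian values at a random input. We prove that the expected test error is then asymptotically at most the expected predictive variance. Subject to moment bounds and smooth label noise, this holds for every prior, every target function, and every relation between sample size and model size. It covers linear regression with Gaussian design, random features, and a class of neural networks with learned hidden layers. No convexity or replica symmetry is assumed, and the proof uses the ultrametricity theorem of spin glass theory. If the posterior covariance has vanishing operator norm, the two quantities agree unless the learned noise variance sits at its lower limit. We verify this condition for random features regression at every width and prior scale.
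\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian regression model reports two things about a new response: a prediction and a posterior predictive variance (PPV). If the target was drawn from the prior and the likelihood is correct, the expected PPV equals the expected squared error of the prediction. Nobody believes this premise for an overparameterized model. Its prior is chosen for convenience, and the data are too few to wash the prior out. It is then unclear whether the PPV says anything about the error.

\citet{baek} posed this question for the random features (RF) model. They computed the limiting PPV under a conjugate Gaussian prior and compared it with the risk formula of \citet{mm}. They found agreement when the ridge parameter is chosen to minimize the true risk and, in addition, either the sample size dominates the width, or the width dominates the sample size and the signal is weak. Elsewhere their formulae show that the PPV can be too large or too small.

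A comparison of formulae is only possible for a model that can be solved. For most misspecified non-Gaussian priors, and for most networks with learned features, no formula for either quantity has been proved. The posterior can split into many modes with random weights, as in a spin glass.

We show that the question has a general answer which requires neither formula. The answer depends on one modeling choice: the noise variance must be learned \emph{separately} from the scale of the prior. For models with asymptotically Gaussian outputs, our results are the following.
\begin{enumerate}
\item For every prior and every target, the expected test error is asymptotically at most the expected PPV (Theorem~\ref{thm:main}). No relation between sample size, dimension and width is needed.
\item If no single direction carries a positive amount of posterior variance, the predictive distribution is asymptotically Gaussian. Its variance equals the test error for typical training sets, unless the learned noise variance is at its lower limit (Theorem~\ref{thm:exact}).
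\item The second result applies to the RF model at all finite aspect ratios, for arbitrary targets and an untuned prior (Proposition~\ref{prop:rf}).
\item The inequality can be strict. It can fail if the prior is tied to the noise variance, or if the outputs are not Gaussian (Proposition~\ref{prop:ex}).
\end{enumerate}

Section~\ref{sec:back} describes the model and earlier work. Section~\ref{sec:res} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Background on the Regression Model}\label{sec:back}

We observe $n$ independent copies $(x_i,y_i)$ of
\begin{equation}
y=f_*(x)+\ep ,
\end{equation}
where $x$ takes values in a standard Borel space and $\ep$ is independent of $x$, with mean zero and variance $\tau^2$. The law of $x$, the target $f_*$ and the model may all change with $n$. The input may have coordinates that the model ignores, so $f_*$ can include further noise that depends on the visible coordinates. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product.

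\subsection{Prediction with a Learned Noise Level}

The Bayesian model is
\begin{equation}\label{eq:model}
f\sim\Pi,\qquad s\sim\pi\ \text{ independently},\qquad
y_i\mid x_i,f,s\sim\mathrm{Normal}(f(x_i),s).
\end{equation}
Let $\av{\cdot}$ denote the posterior average over $(f,s)$ and let $\hf=\av{f}$. The generalization error and the PPV, both averaged over a new input, are
\begin{equation}
R=\|f_*-\hf\|^2,\qquad S^2=\av{s}+\av{\|f-\hf\|^2}.
\end{equation}
Both depend on the training set. The test error is $R+\tau^2$, so the model is \emph{overconfident} if $S^2<R+\tau^2$ and \emph{conservative} if $S^2>R+\tau^2$.

\subsection{Random Features as a Special Case}\label{sec:rf}

In the RF model, the input $x$ and the features $\theta_1,\dots,\theta_N$ are independent and uniform on the sphere of radius $\sqrt d$ in $\R^d$. The features are held fixed, and
\begin{equation}\label{eq:rf}
f_a(x)=\sum_{j=1}^N a_j\,\sigma(\theta_j\cdot x/\sqrt d),\qquad a\sim\mathrm{Normal}(0,vI_N/N).
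\end{equation}
One takes $N/d\to\psi_1$ and $n/d\to\psi_2$, with both limits positive and finite. \citet{baek} fix the ratio $s/v$, which is proportional to the ridge parameter, and estimate the common scale of $s$ and $v$. Model \eqref{eq:model} instead fixes $v$ and learns $s$. Each procedure learns one scalar, but we will see that only the second is protected from overconfidence.

\subsection{Previous Works}

\citet{freedman} showed that posterior and frequentist uncertainty can disagree in infinite dimensions. If the posterior contracts to a single function, the comparison made here is simple: $s$ converges to the test error of that function. \citet{gvo} point out this property and show that it can fail badly before contraction. Part~3 of Proposition~\ref{prop:ex} borrows their device of mixing in easy inputs. \citet{moran} argue that conjugate priors distort variance estimation in high dimensions, and recommend independent priors.

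The equality of expected error and expected variance in a correctly specified model is one of the Nishimori identities. Their connection with hyperparameter learning is familiar in statistical physics \citep{iba,krzakala}. Exact asymptotics for misspecified regression posteriors have relied on Gaussian or log-concave priors \citep{bcps,clarte,baek}, or on a log-Sobolev inequality for the posterior \citep{fan}. Recent work of \citet{ccgm} gives free energy bounds beyond convexity, and an exact formula in a convex case. For networks with learned layers, \citet{ctbb} treat a correctly specified prior when all dimensions are proportional, and \citet{pacelli} give a heuristic theory for fixed data. We know of no earlier comparison of the PPV and the test error that holds for arbitrary priors without posterior contraction.

Our proof uses several existing ideas. Assumption~\ref{a:gauss} is a version of the pointwise normality condition of \citet{ms}. Lemma~\ref{lem:sur} uses the information increment argument of \citet{tao}. The spin glass input is the theory of the Ghirlanda--Guerra identities and the ultrametricity theorem \citep{ultra,book}. The use of that theory to obtain a one-sided differential inequality for an unsolved model follows \citet{mourrat}. Formula \eqref{eq:cs} is the Gaussian computation behind the functional of \citet{cs}.

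\section{Results}\label{sec:res}

\subsection{An Asymptotic Inequality for Arbitrary Priors}

All limits are as $n\to\infty$. The constant $B$, the law of $\ep$ and the hyperprior $\pi$ do not depend on $n$.

\begin{assump}\label{a:data}
$\|f_*\|_{L^4}\le B$. The noise has variance $\tau^2>0$, a finite fourth moment, and an absolutely continuous density $p_\ep$ with $\E[(\ep\,p_\ep'(\ep)/p_\ep(\ep))^2]<\infty$.
\end{assump}

\begin{assump}\label{a:gauss}
The prior $\Pi$ is supported on a class $\F=\F_n$ of functions with $\|f\|_{L^4}\le B$. For each fixed $k$, the Wasserstein-1 distance between the law of $(f_1(x),\dots,f_k(x))$ and the Gaussian law with the same mean and covariance tends to zero, uniformly over $f_1,\dots,f_k\in\F$.
\end{assump}

\begin{assump}\label{a:noise}
The hyperprior $\pi$ is supported on $[s_-,\infty)$ for some $s_->0$, and has a positive continuous density there.
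\end{assump}

Assumption~\ref{a:data} allows Gaussian, Laplace and logistic noise of any positive variance. The floor $s_-$ can be arbitrarily small. In Assumption~\ref{a:gauss} the functions are fixed and the \emph{input} is random. It restricts only the support of the prior, and it does not involve the target.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{a:data}--\ref{a:noise},
\[
\E R+\tau^2\ \le\ \E S^2+o(1).
\]
\end{thm}

Since the theorem applies to every sequence of priors and targets, the error term is uniform over them. The next proposition gives classes to which it applies.

\begin{prop}\label{prop:class}
Fix $B_0<\infty$ and a sequence $\delta_n\to0$. Each of the following classes satisfies Assumption~\ref{a:gauss} for a suitable $B$.
\begin{enumerate}
\item All affine functions with $\|f\|\le B_0$, where $x$ is Gaussian with any dimension and covariance.
\item All networks $f(x)=b_0+a^T\sigma(b_k+W_k\,\sigma(\cdots\sigma(b_1+W_1x)))$ of fixed depth and arbitrary widths such that
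\[
|\E f(x)|,\ \|a\|_2,\ \|W_l\|_{\op}\le B_0,\qquad
\|a\|_\infty\prod_{l=2}^k\bigl(1+\|W_l\|_{1\to1}\bigr)\le\delta_n .
\]
Here $\sigma\in C^2$ has bounded first and second derivatives, $\|W\|_{1\to1}$ is the largest $\ell^1$ norm of a column, and $x$ is standard Gaussian or uniform on the sphere of radius $\sqrt d$, with $d\to\infty$.
\item The networks in part 2 with $k=1$, $b_1=0$ and rows of $W_1$ of unit length, for any Lipschitz $\sigma$, including ReLU.
\end{enumerate}
\end{prop}

Part 1 allows sparse, discrete, dependent and hierarchical priors on the coefficients. Parts 2 and 3 allow any joint prior on all the layers. With one hidden layer, the last condition only says that each output weight is small. The sample size is unrestricted, so it may be comparable to the total number of weights, or larger.

The proof studies three statistics of a \emph{single} posterior draw $(f,s)$:
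\begin{equation}\label{eq:stats}
Q=\tau^2+\|f_*-f\|^2,\qquad
T=\frac1n\sum_{i}(y_i-f(x_i))^2,\qquad
J=\frac1{n\tau^2s}\sum_i\ep_i\,(y_i-f(x_i)).
\end{equation}
These are its test error, its training error, and a measure of how much noise is left in its residuals. The main step (Lemma~\ref{lem:key}) is the inequality
\begin{equation}\label{eq:key}
2J\le\frac{4}{Q+s}+\frac{T-s}{s^2}+o_P(1).
\end{equation}
We prove it with exponentially small posterior failure probability. At that scale the prior may be multiplied by a factor $e^{o(n)}$, and a suitable random factor makes the posterior ultrametric. The inequality can then be checked for every ultrametric structure, without knowing which one occurs.

Learning the noise level gives $T\le s+o_P(1)$, so \eqref{eq:key} says roughly that $(Q+s)/2\le1/J$. A separate identity for the original, unperturbed posterior (Lemma~\ref{lem:resp}) bounds the expectation of $1/J$ by $\E S^2$. The theorem follows from the bias--variance decomposition
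\begin{equation}\label{eq:bv}
\av{Q+s}=(R+\tau^2)+S^2 .
\end{equation}

\subsection{Exact Agreement with Generalization Error}

Let $\cC$ be the posterior covariance operator of $f$ in $L^2$, so that $\|\cC\|_{\op}=\sup_{\|h\|=1}\langle(f-\hf,h)^2\rangle$. The condition $\|\cC\|_{\op}\to0$ is a form of replica symmetry. It is much weaker than contraction, which requires $\Tr\cC\to0$.

\begin{thm}\label{thm:exact}
Suppose that Assumptions~\ref{a:data}--\ref{a:noise} hold and that $\|\cC\|_{\op}\stackrel{P}{\to}0$.
\begin{enumerate}
\item At a new input $x$, the total variation distance between the posterior predictive distribution and $\mathrm{Normal}(\hf(x),S^2)$ tends to zero in probability.
\item $R+\tau^2\le S^2+o_P(1)$, and $(\av{s}-s_-)(S^2-R-\tau^2)\stackrel{P}{\to}0$.
\item Suppose also that $\ep$ is Gaussian, that $\F\cup\{f_*\}$ satisfies Assumption~\ref{a:gauss}, and that $\E_x[f_*(x)-\hf(x)]\stackrel{P}{\to}0$. Given the training set, the central $1-\alpha$ predictive interval has coverage at least $1-\alpha-o_P(1)$. Its coverage tends to $1-\alpha$ if $\av s$ stays bounded away from $s_-$.
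\end{enumerate}
\end{thm}

For random features the condition on $\cC$ always holds.

\begin{prop}\label{prop:rf}
Consider the RF prior \eqref{eq:rf} with any $v>0$, any $\psi_1,\psi_2\in(0,\infty)$ and any Lipschitz $\sigma$. Let Assumptions~\ref{a:data} and \ref{a:noise} hold, with $f_*$ not depending on the features. Then parts 1 and 2 of Theorem~\ref{thm:exact} hold. In particular,
\[
S^2-\tau^2-R\stackrel{P}{\to}0
\]
whenever $\av s$ stays bounded away from $s_-$. This is the case if $s_-<\tau^2(1-\psi_1/\psi_2)$, or if $s_-<\tau^2-v\Var\sigma(\gamma)$ with $\gamma$ standard normal.
\end{prop}

Agreement in the RF model therefore needs neither a limit in $\psi_1$ or $\psi_2$ nor the risk-optimal ridge parameter. A poor choice of $v$ can make the predictions worse, but the PPV accounts for the loss.

\subsection{Examples and Counterexamples}

\begin{prop}\label{prop:ex}
Let the noise be Gaussian and let $s_-$ be sufficiently small.
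\begin{enumerate}
\item \emph{The inequality can be strict away from the floor.} Let $x\sim\mathrm{Normal}(0,I_d)$ with $d=\lceil e^{cn}\rceil$ and $c=\frac12\log2-\frac18$. Let $f_*=0$ and $\tau^2=1$, and let $\Pi$ be uniform on the $d$ coordinate functions. Then $\av s\stackrel{P}{\to}3/4$, while
\[
\limsup\,(\E R+\tau^2)\le 5/4,\qquad \liminf\E S^2\ge 3/2 .
\]
\item \emph{Independence of $f$ and $s$ cannot be dropped.} In the RF model with ReLU activation and $f_*=0$, let $s\sim\pi$ and let $v$ be a fixed multiple of $s$. Then $S^2\stackrel{P}{\to}\tau^2$, while $R$ has a positive limit.
\item \emph{Gaussian outputs cannot be dropped.} There is a linear model with a Gaussian prior, whose input is zero or Gaussian with equal probability, in which Assumptions~\ref{a:data} and \ref{a:noise} hold, $R+\tau^2\stackrel{P}{\to}9/4$ and $S^2\stackrel{P}{\to}3/2$.
\end{enumerate}
\end{prop}

Part 1 also shows that the condition on $\cC$ cannot be removed from Theorem~\ref{thm:exact}.

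\section{Discussion}\label{sec:disc}

For models with Gaussian outputs, one half of the Nishimori identity survives arbitrary misspecification once the noise level is learned. A multimodal posterior can break the equality, but on average it does so only in the conservative direction.

\medskip\noindent{\bf Practical Implications.} Away from the floor, $\av s$ is asymptotically the training error of a posterior draw. Theorem~\ref{thm:main} then bounds the expected test error of the model average by that training error plus half the mean squared disagreement between two draws. The disagreement can be estimated from unlabeled inputs. \citet{baek} suggested that overly wide posteriors may lie behind the cold posterior effect. Under our assumptions, excess width is the only systematic error that the averaged PPV can make.

\medskip\noindent{\bf Limitations.} Theorem~\ref{thm:main} compares averages over training sets and test inputs, and gives no rate. It concerns prediction of $y$, and does not claim that the posterior separates noise from signal correctly. Noiseless data are not covered. Assumption~\ref{a:gauss} excludes networks in which a few hidden units carry output weights of order one. Under an unconstrained prior the posterior may develop such units, and the constraints in Proposition~\ref{prop:class} must then be imposed on the prior.

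\medskip\noindent{\bf Open Directions.} We do not know whether equality in Theorem~\ref{thm:main} forces $\|\cC\|_{\op}\to0$. It is also open whether predictive intervals remain conservative without that condition, and whether an analogous inequality holds for classification.

\begin{thebibliography}{99}

\bibitem[Baek et~al.(2023)]{baek}
Y.~Baek, S.~I. Berchuck, and S.~Mukherjee.
Asymptotics of Bayesian uncertainty estimation in random features regression. arXiv:2306.03783, 2023.

\bibitem[Barbier et~al.(2021)]{bcps}
J.~Barbier, W.-K. Chen, D.~Panchenko, and M.~S\'aenz.
Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936, 2021.

\bibitem[Camilli et~al.(2025)]{ctbb}
F.~Camilli, D.~Tieplova, E.~Bergamin, and J.~Barbier.
Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. arXiv:2505.03577, 2025.

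\bibitem[Camilli et~al.(2026)]{ccgm}
F.~Camilli, P.~Contucci, F.~Gerace, and E.~Mingione.
Free energy of single-layer neural networks: General bounds beyond convexity and an exact Gaussian-mixture formula. arXiv:2612.04281, 2026.

\bibitem[Chatterjee(2009)]{chatterjee}
S.~Chatterjee.
Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields}, 143:1--40, 2009.

\bibitem[Clart\'e et~al.(2023)]{clarte}
L.~Clart\'e, B.~Loureiro, F.~Krzakala, and L.~Zdeborov\'a.
On double-descent in uncertainty quantification in overparametrized models. In \emph{AISTATS}, pages 7089--7125, 2023.

\bibitem[Crisanti and Sommers(1992)]{cs}
A.~Crisanti and H.-J. Sommers.
The spherical $p$-spin interaction spin glass model: the statics. \emph{Zeitschrift f\"ur Physik B}, 87:341--354, 1992.

\bibitem[Fan et~al.(2025)]{fan}
Z.~Fan, J.~Ko, B.~Loureiro, Y.~M. Lu, and Y.~Shen.
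Dynamical mean-field analysis of adaptive Langevin diffusions: Replica-symmetric fixed point and empirical Bayes. Preprint, 2025.

\bibitem[Freedman(1999)]{freedman}
D.~Freedman.
On the Bernstein--von Mises theorem with infinite-dimensional parameters. \emph{Annals of Statistics}, 27:1119--1141, 1999.

\bibitem[Gr\"unwald and van Ommen(2017)]{gvo}
P.~Gr\"unwald and T.~van Ommen.
Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Analysis}, 12:1069--1103, 2017.

\bibitem[Iba(1999)]{iba}
Y.~Iba.
The Nishimori line and Bayesian statistics. \emph{Journal of Physics A}, 32:3875--3888, 1999.

\bibitem[Krzakala et~al.(2012)]{krzakala}
F.~Krzakala, M.~M\'ezard, F.~Sausset, Y.~Sun, and L.~Zdeborov\'a.
Probabilistic reconstruction in compressed sensing: algorithms, phase diagrams, and threshold achieving matrices. \emph{Journal of Statistical Mechanics}, P08009, 2012.

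\bibitem[Mei and Montanari(2022)]{mm}
S.~Mei and A.~Montanari.
The generalization error of random features regression: Precise asymptotics and the double descent curve. \emph{Communications on Pure and Applied Mathematics}, 75:667--766, 2022.

\bibitem[Montanari and Saeed(2022)]{ms}
A.~Montanari and B.~Saeed.
Universality of empirical risk minimization. In \emph{Conference on Learning Theory}, 2022.

\bibitem[Moran et~al.(2019)]{moran}
G.~E. Moran, V.~Ro\v{c}kov\'a, and E.~I. George.
Variance prior forms for high-dimensional Bayesian variable selection. \emph{Bayesian Analysis}, 14:1091--1119, 2019.

\bibitem[Mourrat(2021)]{mourrat}
J.-C. Mourrat.
Nonconvex interactions in mean-field spin glass models. \emph{Probability and Mathematical Physics}, 2:281--339, 2021.

\bibitem[Pacelli et~al.(2023)]{pacelli}
R.~Pacelli, S.~Ariosto, M.~Pastore, F.~Ginelli, M.~Gherardi, and P.~Rotondo.
A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit. \emph{Nature Machine Intelligence}, 5:1497--1507, 2023.

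\bibitem[Panchenko(2013a)]{ultra}
D.~Panchenko.
The Parisi ultrametricity conjecture. \emph{Annals of Mathematics}, 177:383--393, 2013.

\bibitem[Panchenko(2013b)]{book}
D.~Panchenko.
\emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem[Tao(2006)]{tao}
T.~Tao.
Szemer\'edi's regularity lemma revisited. \emph{Contributions to Discrete Mathematics}, 1:8--28, 2006.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection*{Preliminaries}

Write $\vt=(f,s)$ for a parameter, $z$ for a sample, and $g=g(\vt,z)=y-f(x)$ for a residual. Independent draws $\vt_1,\vt_2,\dots$ from a random measure are called replicas, and $g_l,s_l,J_l$ refer to replica $l$. Statements in probability refer to the joint law of data and replicas. The constant $C$ does not depend on $n$.

\paragraph{Truncating $s$.} On $\F$ we have $Q\le\bar Q:=4B^2+\tau^2$. Let $M=\max(4\bar Q,s_-)$. The prior average $\int T\,d\Pi$ has mean at most $\bar Q$ and variance $O(1/n)$. Hence $\Pi(T\le M)\ge1/2$ with probability tending to one. On this event,
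\[
\iint s^{-n/2}e^{-nT/(2s)}\,d\Pi\,d\pi\ge\tfrac12\,\pi([M,2M])\,(2eM)^{-n/2}.
\]
With $s_+=6M$, it follows that $\av{s\mathbf 1_{s>s_+}}\le C(e/3)^{n/2}$. Conditioning $\pi$ on $[s_-,s_+]$ therefore changes the posterior by $o_P(1)$ in total variation, and changes $R$, $S^2$, $\av s$ and $\|\cC\|_{\op}$ by $o_P(1)$. Both versions of $R$ are bounded, the new $S^2$ is bounded, and the old $S^2$ is nonnegative. So it suffices to prove both theorems for the truncated hyperprior, which we use from now on.

\paragraph{Adding one sample.} Let $\av\cdot_-$ be the posterior given $z_1,\dots,z_{n-1}$. The full posterior is obtained by reweighting it with
\[
w=(s_-/s)^{1/2}e^{-g^2/(2s)}\in(0,1],\qquad g=g(\vt,z_n).
\]
For any probability measure $\mu$ and function $\ell\ge0$, the measure $\mu'\propto e^{-\ell}\mu$ satisfies
\begin{equation}\label{eq:tilt}
\mu'(\ell^2)\le\mu(\ell^2),\qquad
\mathrm{KL}(\mu'\|\mu)\le\mu(\ell),\qquad
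\mu(h)\le e^{t}\mu'(h)+\|h\|_\infty\,\mu(\ell)/t
\end{equation}
for all $h\ge0$ and $t>0$. These follow from Chebyshev's association inequality, Jensen's inequality, and a split according to whether $\ell\le t$.

Every weight used below has $g^2/C\le\ell\le C(1+g^2+\ep^2)$. If $\mu$ is independent of the new sample, this gives
\begin{equation}\label{eq:mom}
\E\mu'(g^4)\le C,\qquad\text{and so}\qquad \E\av{T^2+J^2}\le C
\end{equation}
by exchangeability of the samples. In particular, $T$ is tight.

Before truncation, the conditional posterior density of $s$ given $f$ is proportional to $\pi(s)s^{-n/2}e^{-nT/(2s)}$. Laplace's method applies uniformly for bounded $T$. Hence, for both the original and the truncated posterior,
\begin{equation}\label{eq:sT}
s=\max(T,s_-)+o_P(1).
\end{equation}

The first lemma shows that, as far as the class $\F$ can detect, an arbitrary target depends on only a few Gaussian directions.

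\begin{lem}\label{lem:sur}
There are integers $r=r_n$, which can be taken eventually smaller than any given sequence tending to infinity, with the following property. There exist a standard Gaussian vector $\Gamma\in\R^r$, defined jointly with $x$ and independent of $\ep$, and a linear isometry $f\mapsto(\E f,c_f,u_f)$ from $L^2$ into $\R\oplus\R^r\oplus\mathcal H$, where $\mathcal H$ is a separable Hilbert space. Let $G$ be an isonormal Gaussian process on $\mathcal H$, independent of $(x,\ep,\Gamma)$, and put
\[
\tilde f=\E f+c_f\cdot\Gamma+G(u_f).
\]
Then for each fixed $j$, uniformly over $f_1,\dots,f_j\in\F$, the bounded Lipschitz distance between the laws of
\[
\bigl(f_*(x),(c_{f_l}\cdot\Gamma,\,f_l(x))_{l\le j}\bigr)
\quad\text{and}\quad
\bigl(f_*(x),(c_{f_l}\cdot\Gamma,\,\tilde f_l)_{l\le j}\bigr)
\]
tends to zero.
\end{lem}

\begin{proof}
Fix $k$ and let $\eta=1/k$. For a finite list $A$ of functions in $\F$, let $F_A$ be the vector of their values at $x$, with independent $\mathrm{Normal}(0,\eta^2)$ noise added to each entry. Define $Y_\eta$ from $f_*(x)$ in the same way. By data processing, the mutual information $I(Y_\eta;F_A)$ is at most $\frac12\log(1+B^2/\eta^2)$ for every $A$.

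Start with the empty list, and append a list $A'$ of length $k$ whenever $I(Y_\eta;F_{A'}\mid F_A)>\eta^2$. By the chain rule, this stops at a list $A$ whose length $r$ is bounded in terms of $k$ and $B$. At that point,
\begin{equation}\label{eq:info}
I(Y_\eta;F_{A'}\mid F_A)\le\eta^2\quad\text{for every list $A'$ of length $k$.}
\end{equation}
Set $\Gamma_0=\mathrm{Cov}(F_A)^{-1/2}(F_A-\E F_A)$, $c_f=\E[f\Gamma_0]$ and $u_f=f-\E f-c_f\cdot\Gamma_0$. This is an orthogonal decomposition in the $L^2$ space of $x$ and the added noise, so it defines an isometry.

Gaussian smoothing turns the Wasserstein bound in Assumption~\ref{a:gauss} into a total variation bound. Thus $(F_A,F_{A'})$ is within $o(1)$ in total variation of the Gaussian vector with the same first two moments, uniformly in $A'$. For that Gaussian vector, the conditional law of the second block given the first is the law of
\[
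\tilde F_{A'}=\bigl(\E f+c_f\cdot\Gamma_0+G(u_f)\bigr)_{f\in A'}+\mathrm{Normal}(0,\eta^2I_k).
\]
By \eqref{eq:info} and Pinsker's inequality, making $F_{A'}$ conditionally independent of $Y_\eta$ given $F_A$ costs at most $\eta$ in total variation. Replacing its conditional law by the Gaussian one costs $o(1)$. So $(Y_\eta,\Gamma_0,F_{A'})$ and $(Y_\eta,\Gamma_0,\tilde F_{A'})$ are within $\eta+o(1)$.

Couple $\Gamma_0$ with a standard Gaussian vector $\Gamma$ so that $\P(\Gamma\ne\Gamma_0)=o(1)$. Removing the added noise from $j+1$ coordinates costs $O(\eta\sqrt{j+1})$ in bounded Lipschitz distance. Finally, let $k=k_n\to\infty$ sufficiently slowly.
\end{proof}

We take $r\le\log\log n$ and enlarge the samples to independent copies $z_i=(x_i,\ep_i,\Gamma_i)$. This does not affect the posterior. We write $U_{ll'}=(u_{f_l},u_{f_{l'}})$. The next lemma is a standard continuity property of reweighting.

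\begin{lem}\label{lem:cont}
Consider a sequence of random probability measures $\mu$, each with a random $\R^m$-valued function $X(\vt,\vt')$. Let $\mu'(d\vt)\propto w(X(\vt,\vt))\mu(d\vt)$, where $w$ is a fixed continuous function with values in $(0,1]$. If the array $(X(\vt_l,\vt_{l'}))_{l,l'\ge1}$ converges in law for replicas from $\mu$, then it converges in law for replicas from $\mu'$. The second limit depends only on the first.
\end{lem}

\begin{proof}
For a bounded continuous function $h$ of the first $k$ replicas, $\mu'(h)=\mu(h\,w_1\cdots w_k)/\mu(w)^k$. We have $\P(\mu(w)<\delta)\le2\P(w_1<2\delta)$, which tends to zero with $\delta$, uniformly along the sequence. So we may replace $\mu(w)^{-k}$ by $\max(\mu(w),\delta)^{-k}$, and then by a polynomial in $\mu(w)$, with arbitrarily small error. The resulting expectation is that of a bounded continuous function of finitely many replicas from $\mu$.
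\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Call a uniformly bounded function $\varphi(\vt;z_1,\dots,z_n)$ \emph{stable} if it is symmetric in the samples and $\E\av{|\varphi-\varphi^-|}\to0$ for some uniformly bounded $\varphi^-$ that does not depend on $z_n$. Any bounded Lipschitz function of $J$ is stable: by \eqref{eq:mom}, we can drop the last term of the sum defining $J$.

\begin{lem}\label{lem:resp}
We have $\E\av{(J-\av J)^2}=O(n^{-1/2})$. For every stable $\varphi$,
\begin{equation}\label{eq:resp}
\E\av{\varphi(\vt_1)\bigl[1-J_1(s_1+U_{11})+J_2U_{12}\bigr]}\to0 .
\end{equation}
\end{lem}

\begin{proof}
Let $\Xi=n\tau^2\av J$. Differentiating with respect to the noise variables gives
\[
\sum_i\ep_i\,\partial_{\ep_i}\Xi=\Xi+\av{1/s}\sum_i\ep_i^2-n^2\tau^4\av{(J-\av J)^2}.
\]
By integration by parts, the left side has expectation
\[
-\E\Bigl[\Xi\sum_i\bigl(1+\ep_i\,p_\ep'(\ep_i)/p_\ep(\ep_i)\bigr)\Bigr].
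\]
The summands are independent and centered with finite variance, and $\E\Xi^2\le Cn^2$ by \eqref{eq:mom}. So this expectation is $O(n^{3/2})$, which proves the first claim.

For the second, let $z=z_n$ and let $\mu$ be the posterior without $z_n$. Consider the surrogate system in which $f(x)$ is replaced by $\tilde f$, so that the residual is
\[
g=y-\E f-c_f\cdot\Gamma-G(u_f).
\]
Let $\mu'\propto w\mu$. The process $G$ is independent of $(y,\ep,\Gamma)$, so Gaussian integration by parts gives
\[
\E\mu'\bigl(\varphi^-_1\,\ep\,G(u_{f_1})\bigr)
=\E\mu'\Bigl(\varphi_1^-\,\ep\Bigl[\frac{g_1U_{11}}{s_1}-\frac{g_2U_{12}}{s_2}\Bigr]\Bigr).
\]
Equivalently, $\E\mu'(\varphi_1^-K)=0$, where
\[
K=\ep\Bigl[y-\E f_1-c_{f_1}\cdot\Gamma-g_1-\frac{g_1U_{11}}{s_1}+\frac{g_2U_{12}}{s_2}\Bigr].
\]

We claim that $K$ is bounded in $L^{4/3}$ under $\E\mu'$, in both the surrogate and the true system. Given \eqref{eq:mom}, only $c_f\cdot\Gamma$ needs attention. For fixed $f$ it is centered Gaussian with variance at most $B^2$. The entropy inequality and \eqref{eq:tilt} give
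\[
\frac{\E\mu'((c_f\cdot\Gamma)^2)}{4B^2}\le\E\,\mathrm{KL}(\mu'\|\mu)+\log\E\mu\bigl(e^{(c_f\cdot\Gamma)^2/(4B^2)}\bigr)\le C,
\]
which proves the claim. This bound and Lemma~\ref{lem:cont} also justify the integration by parts for general $\mu$: it is elementary for finitely supported $\mu$, and we may approximate $\mu$ by empirical measures.

Replicas from $\mu$ are independent of $z$. By Lemma~\ref{lem:sur}, the arrays with entries $(y,\ep,g_l,c_{f_l}\cdot\Gamma,\E f_l,s_l,\varphi^-_l,U_{ll'})$ in the two systems therefore have the same subsequential limits. Lemma~\ref{lem:cont} and uniform integrability give $\E\av{\varphi_1^-K}\to0$ in the true system. By stability, $\E\av{\varphi_1K}\to0$.

Since $\varphi$ is symmetric, we may now average $K$ over the $n$ samples. The average of $\ep g_l/s_l$ is $\tau^2J_l$. Also,
\[
\sup_{f\in\F}\Bigl|\frac1n\sum_i\ep_i(y_i-\E f-c_f\cdot\Gamma_i)-\tau^2\Bigr|
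\le\Bigl|\frac1n\sum_i\ep_iy_i-\tau^2\Bigr|+B\Bigl\|\frac1n\sum_i\ep_i\,(1,\Gamma_i)\Bigr\|_2,
\]
and the right side is $O(\sqrt{(r+1)/n})$ in $L^2$. Dividing by $\tau^2$ gives \eqref{eq:resp}.
\end{proof}

The proof of \eqref{eq:key} uses three results from \citet{book}.

\begin{itemize}
\item[(P1)] (Theorem 3.2 and Lemma 3.3.) Let $\nu_n$ be random finite measures on spaces mapped by $\vt\mapsto\hat u(\vt)$ into the unit sphere of a Hilbert space. Define the overlaps $O_{ll'}=(\hat u(\vt_l),\hat u(\vt_{l'}))$. Let $\mathsf h=\sum_{p\ge1}2^{-p}t_p\mathsf h_p$, where the $\mathsf h_p$ are independent centered Gaussian fields with covariance $O_{12}^p$, independent of $\nu_n$. Put $Z=\int e^{\varrho_n\mathsf h}d\nu_n$. Suppose that $\varrho_n\to\infty$ and that $\E|\log Z-\E\log Z|=o(\varrho_n^2)$ uniformly over $t_p\in[0,3]$. Then one can choose deterministic $t_p=t_{p,n}\in[1,2]$ so that every subsequential limit of the overlap array under $Z^{-1}e^{\varrho_n\mathsf h}\nu_n$ satisfies the Ghirlanda--Guerra identities
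\[
k\,\E[\Phi\,\psi(O_{1,k+1})]=\E\Phi\;\E\psi(O_{12})+\sum_{l=2}^k\E[\Phi\,\psi(O_{1l})].
\]
Here $\psi$ is bounded and $\Phi$ is any bounded function of the overlaps of the first $k$ replicas. The book writes this for the hypercube; the only property of that space used in the proof is $O_{11}=1$.

\item[(P2)] (Theorems 2.13--2.17, which include ultrametricity and positivity.) An exchangeable positive semidefinite array with unit diagonal that satisfies these identities is a limit in law of overlap arrays of Ruelle probability cascades with finitely many levels $0=q_0<\dots<q_k=1$.

\item[(P3)] (Theorem 2.9.) Let such a cascade have weights $(v_\alpha)$ and overlap distribution function $m(q)=\P(O_{12}\le q)$. Let $(G_\alpha)$ be an independent centered Gaussian field with covariance $U\cdot O_{\alpha\beta}$, where $U\ge0$. Then $\E\log\sum_\alpha v_\alpha e^{X_k(b-G_\alpha)}=X_0(b)$, where, for $\gamma$ standard normal,
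\[
X_p(b)=\frac1{m(q_p)}\log\E\exp\Bigl[m(q_p)\,X_{p+1}\bigl(b+\sqrt{U(q_{p+1}-q_p)}\,\gamma\bigr)\Bigr].
\]
\end{itemize}

We apply (P3) with $X_k(b)=-b^2/(2s)$. A step with parameter $m$ and variance $\Delta$ maps $-b^2/(2\chi)$ to
\[
-\frac{b^2}{2(\chi+m\Delta)}-\frac1{2m}\log\Bigl(1+\frac{m\Delta}\chi\Bigr).
\]
With $\chi(q)=s+U\int_q^1m(q')\,dq'$ and $\chi_0=\chi(0)$, we obtain
\begin{equation}\label{eq:cs}
\E\log\sum_\alpha v_\alpha e^{-(b-G_\alpha)^2/(2s)}=-\frac{b^2}{2\chi_0}-\frac U2\int_0^1\frac{dq}{\chi(q)} .
\end{equation}
Let $\mu'$ be the cascade reweighted by $e^{-(b-G_\alpha)^2/(2s)}$. Differentiating \eqref{eq:cs} in $b$ and in $s$ gives
\begin{equation}\label{eq:rpc}
\E\mu'(b-G)=\frac{sb}{\chi_0},\qquad
\E\mu'\bigl((b-G)^2\bigr)=s^2\Bigl(\frac{b^2}{\chi_0^2}+U\int_0^1\frac{dq}{\chi^2}\Bigr).
\end{equation}
Now $1/s-1/\chi_0=U\int m\chi^{-2}$, $\chi\le\chi_0$, and $U\int(1-m)=U+s-\chi_0$. Therefore
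\begin{equation}\label{eq:sign}
U\int_0^1\frac{dq}{\chi^2}-\frac1s
=U\int_0^1\frac{1-m}{\chi^2}\,dq-\frac1{\chi_0}
\ \ge\ \frac{U+s}{\chi_0^2}-\frac2{\chi_0}.
\end{equation}
This inequality holds for every overlap distribution, and it determines the sign in Theorem~\ref{thm:main}.

\begin{lem}\label{lem:key}
Let $L=2J-4/(Q+s)-(T-s)/s^2$. For every $\delta>0$, $\E\av{\mathbf 1_{L>\delta}}\to0$.
\end{lem}

\begin{proof}
\emph{Step 1: cells and tilted weights.} Partition the parameter space into cells on which each of $s$, $\E f$, $\|u_f\|$ and the vector $c_f$ varies by at most $1/\log n$. This needs at most $(C\log n)^{r+3}=n^{o(1)}$ cells. Discard cells of prior mass zero, and let $\av\cdot_A$ be the posterior conditioned on the cell $A$.

We have $L=n^{-1}\sum_i\Lambda(\vt,z_i)$, where
\[
\Lambda=\frac{2\ep g}{\tau^2s}-\frac4{Q+s}-\frac{g^2-s}{s^2}\ \le\ \bar\Lambda:=\frac{\ep^2}{\tau^4}+\frac1{s_-}.
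\]
For $\kappa\in[0,1]$, put $w_\kappa=w\,e^{\kappa(\Lambda-\bar\Lambda)}\in(0,1]$. Let $Z_\kappa$ be the integral of $\prod_iw_\kappa(\vt,z_i)$ against the prior conditioned on $A$. Then
\begin{equation}\label{eq:mgf}
\log\av{e^{n\kappa L}}_A=\log Z_\kappa-\log Z_0+\kappa\sum_i\bar\Lambda(z_i).
\end{equation}
By Jensen's inequality, removing sample $i$ changes $\log Z_\kappa$ by at most the average of $-\log w_\kappa(\vt,z_i)$ under a measure independent of $z_i$. That average has bounded second moment. The Efron--Stein inequality gives $\Var\log Z_\kappa\le Cn$, whatever the prior on $A$.

We will prove that, for each fixed $\kappa\in(0,1]$,
\begin{equation}\label{eq:goal}
\limsup_n\ \max_A\ \frac1n\E\log\av{e^{n\kappa L}}_A\le C_0\kappa^2,
\end{equation}
where $C_0>0$ does not depend on $\kappa$. This suffices. The variable in \eqref{eq:mgf} has variance $O(n)$, so Chebyshev's inequality and a union bound show that it is at most $2C_0\kappa^2n$ for all cells, with probability tending to one. On that event, $\av{\mathbf 1_{L>3C_0\kappa}}\le e^{-C_0\kappa^2n}$.

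\smallskip
\emph{Step 2: perturbation.} Fix $\kappa$ and any sequence of cells $A=A_n$. It is enough to show that every subsequence has a further subsequence along which the bound in \eqref{eq:goal} holds.

Let $\hat u=u_f/\|u_f\|$, or a fixed unit vector if $u_f=0$. Let $\nu_n$ be the prior conditioned on $A$, multiplied by $\prod_{i<n}w_\kappa(\vt,z_i)$. Apply (P1) with $\varrho_n=n^{1/3}$. Its hypothesis holds because the Efron--Stein bound and Gaussian concentration give $\Var\log Z\le C(n+n^{2/3})$. Let $\mu$ be the resulting probability measure, and let $\mu'\propto w_\kappa(\vt,z_n)\mu$.

By Jensen's inequality, the factor $e^{\varrho_n\mathsf h}$ changes each of $\E\log Z_0$ and $\E\log Z_\kappa$ by $O(n^{2/3})$. The perturbed version of \eqref{eq:mgf} is convex in $\kappa$ and vanishes at zero, so it is at most $\kappa$ times its derivative at $\kappa$. By exchangeability of the samples,
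\begin{equation}\label{eq:conv}
\frac1n\E\log\av{e^{n\kappa L}}_A\le\kappa\,\E\mu'\bigl(\Lambda(\vt,z_n)\bigr)+o(1).
\end{equation}

\emph{Step 3: reduction to a cascade.} Choose a function $f_A$ from the cell and put $\xi=y-\E f_A-c_{f_A}\cdot\Gamma$. Pass to a subsequence along which $(\xi,\ep)$ and the overlap array under $\mu$ converge in law, and the values of $s$ and $\|u_f\|^2$ on $A$ converge to constants $s$ and $U$. Keep the notation $(\xi,\ep)$ for the limit. Fourth moments are bounded, so $\E[\xi\ep]=\tau^2$. By Lemma~\ref{lem:sur}, the values of $Q$ on $A$ converge to the constant
\[
Q=\E\xi^2+U .
\]
Lemma~\ref{lem:sur} also shows that, for replicas from $\mu$, the array $(\ep,g_l)_l$ converges in law to $(\ep,\xi-G_l)_l$. Here $(G_l)$ is independent of $(\xi,\ep)$ and, given the limiting overlaps, is centered Gaussian with covariance $U\cdot O_{ll'}$.

By (P2), the same array is a limit of the corresponding arrays built from cascades. By Lemma~\ref{lem:cont} and \eqref{eq:mom}, $\E\mu'(\Lambda)$ has the same limit along both sequences. So it remains to prove that $\E\mu'(\Lambda)\le C_0\kappa$ for every cascade, with $g=\xi-G_\alpha$ and with $s,Q$ constant.

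\smallskip
\emph{Step 4: the computation.} Up to a factor that does not depend on $\alpha$,
\[
w_\kappa=\exp\Bigl(-\frac{(g-t\ep)^2}{2s'}\Bigr),\qquad
s'=\frac{s}{1+2\kappa/s},\qquad t=\frac{2\kappa s'}{\tau^2s}.
\]
Condition on $(\xi,\ep)$ and apply \eqref{eq:rpc} with $s'$ in place of $s$ and $b=\xi-t\ep$. This expresses $\E\mu'(\Lambda)$ explicitly in terms of $(s',t)$. Since $\chi\ge s'\ge1/C$, the expression is Lipschitz in $\kappa\in[0,1]$, with a constant $C_0$ that depends only on $B$, $\tau$ and $s_\pm$. At $\kappa=0$, \eqref{eq:rpc} and \eqref{eq:sign} give
\begin{align*}
\E\mu'(\Lambda)
&=\frac2{\chi_0}-\frac4{Q+s}-\frac{\E\xi^2}{\chi_0^2}-\Bigl(U\int_0^1\frac{dq}{\chi^2}-\frac1s\Bigr)\\
&\le\frac4{\chi_0}-\frac4{Q+s}-\frac{Q+s}{\chi_0^2}
=-(Q+s)\Bigl(\frac1{\chi_0}-\frac2{Q+s}\Bigr)^2\le0 .
\end{align*}
Hence $\E\mu'(\Lambda)\le C_0\kappa$, and \eqref{eq:goal} follows from \eqref{eq:conv}.
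\end{proof}

We can now prove the theorem. Define
\[
h(j)=\frac1{\max\{j,\ 2/(\bar Q+s_+)\}} .
\]
This function is bounded, Lipschitz and nonincreasing, and $jh(j)\le1$. Lemma~\ref{lem:key} and \eqref{eq:sT} give $J\le2/(Q+s)+o_P(1)$. By bounded convergence,
\begin{equation}\label{eq:half}
\tfrac12\,\E\av{Q+s}\le\E\av{h(J)}+o(1).
\end{equation}
Apply \eqref{eq:resp} with $\varphi=h(J)$, and use the first part of Lemma~\ref{lem:resp} to replace $J_1$ and $J_2$ by $\bar J=\av J$. This gives
\begin{equation}\label{eq:cr}
\E\av{h(J)}=\E\Bigl[\bar J\,h(\bar J)\av{s+\|u_f-u_{\hf}\|^2}\Bigr]+o(1)\le\E S^2+o(1),
\end{equation}
because $f\mapsto u_f$ is a linear contraction. Combining \eqref{eq:bv}, \eqref{eq:half} and \eqref{eq:cr}, we get $\frac12(\E R+\tau^2+\E S^2)\le\E S^2+o(1)$. \qed

\subsection*{Proof of Theorem~\ref{thm:exact}}

A minus sign marks a quantity computed without $z_n$. Apply the last inequality in \eqref{eq:tilt} to the functions $(f-\hf,h)^2$ with $\|h\|=1$. Taking the supremum over $h$ gives
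\begin{equation}\label{eq:loo}
\|\cC_-\|_{\op}\stackrel{P}{\to}0,\qquad \|\hf_--\hf\|\stackrel{P}{\to}0 .
\end{equation}
In particular, $R_--R\stackrel{P}{\to}0$.

\emph{Concentration of the radius.} Let $D=s+\|f-\hf\|^2$, so that $\av D=S^2$. In Lemma~\ref{lem:sur}, choose $r$ so that $(r+1)\E\|\cC\|_{\op}\to0$. We have
\[
\av{\|f-\hf\|^2-\|u_f-u_{\hf}\|^2}\le(r+1)\|\cC\|_{\op},\qquad
\av{(u_{\hf},u_f-u_{\hf})^2}\le B^2\|\cC\|_{\op},
\]
and the first integrand is nonnegative. Hence $s+(u_f,u_f-u_{\hf})=D+o_P(1)$. Lemma~\ref{lem:resp} then gives $\E\av{\varphi\,(1-JD)}\to0$ for every stable $\varphi$.

Let $\varphi$ be $1-JD$ clipped to $[-1,1]$, which is stable by \eqref{eq:loo}. We obtain $JD\stackrel{P}{\to}1$. Since $J_1-J_2\stackrel{P}{\to}0$ and $s_-\le D\le C$, it follows that $D_1-D_2\stackrel{P}{\to}0$. Thus $\E\av{|D-S^2|}\to0$. By \eqref{eq:tilt} and \eqref{eq:loo}, the same holds for the posterior without $z_n$, and $S_-^2-S^2\stackrel{P}{\to}0$.

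\emph{Part 1.} Let $\mu$ be either of these two posteriors, with its own $\hf$ and $S^2$, and let $x$ be independent of $\mu$. Put $\Delta=f-\hf$. By sampling from $\mu$, we see that $\hf$ is within $B/\sqrt k$ in $L^2$ of an average of $k$ members of $\F$. The Gaussian approximation in Assumption~\ref{a:gauss} therefore extends, uniformly, to $(\Delta_1(x),\Delta_2(x))$.

The means $(\Delta_l,1)$ and the inner product $(\Delta_1,\Delta_2)$ tend to zero in probability, since the covariance operator does. Expanding the square with two replicas, we get, for each $t\in\R$,
\[
\E\Bigl|\mu\Bigl(b\,\bigl[e^{it\Delta(x)}-e^{-t^2\|\Delta\|^2/2}\bigr]\Bigr)\Bigr|^2\to0 .
\]
Here $b(\vt)$ is any uniformly bounded function that may depend on the data defining $\mu$.

Let $\cN(\cdot\,;s)$ be the centered normal density with variance $s$, and put $p_b(y)=\mu\bigl(b\,\cN(y-f(x);s)\bigr)$. By the last display and the concentration of $D$, the Fourier transform of $p_b$ is
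\[
\mu(b)\,e^{it\hf(x)-t^2S^2/2}+o_P(1).
\]
It is dominated by $Ce^{-s_-t^2/2}$, so Fourier inversion gives
\begin{equation}\label{eq:dens}
\sup_y\Bigl|\partial_y^j\bigl[p_b(y)-\mu(b)\,\cN(y-\hf(x);S^2)\bigr]\Bigr|\stackrel{P}{\to}0,\qquad j=0,1,2 .
\end{equation}
The case $b=1$, $j=0$ proves part 1, since $S^2$ is bounded above and below.

\emph{Part 2.} Let $b$ be stable. Apply \eqref{eq:dens} to $b^-$, the posterior without $z_n$, and $x=x_n$. The error $y_n-\hf_-(x_n)$ is tight, so $1/p_1(y_n)$ is tight. Therefore $\av{b^-}=p_{b^-}(y_n)/p_1(y_n)=\av{b^-}_-+o_P(1)$, and
\[
\av{b^-\,\frac{g(\vt,z_n)^2-s}{s^2}}=\frac{p_{b^-}''(y_n)}{p_1(y_n)}
=\av{b^-}_-\frac{(y_n-\hf_-(x_n))^2-S_-^2}{S_-^4}+o_P(1).
\]
The left side and the main term on the right are bounded in $L^2$. Given the other samples, the squared error has mean $R_-+\tau^2$. Taking expectations, and using stability and exchangeability, we obtain
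\[
\E\av{b\,\frac{T-s}{s^2}}=\E\Bigl[\av b\,\frac{R+\tau^2-S^2}{S^4}\Bigr]+o(1).
\]
For $b=(R+\tau^2-S^2)_+$, the left side is at most $o(1)$ by \eqref{eq:sT} and \eqref{eq:mom}. This proves the first assertion. For $b=(s-s_-)(R+\tau^2-S^2)$, the left side tends to zero, because $(s-s_-)(T-s)\stackrel{P}{\to}0$. This proves the second. Both choices of $b$ are stable.

\emph{Part 3.} The sampling argument in part 1 shows that, given the training set, the law of $y-\hf(x)$ is asymptotically $\mathrm{Normal}(0,R+\tau^2)$. By part 1, the interval has endpoints $\hf(x)\pm z_{\alpha/2}S+o_P(1)$, where $z_{\alpha/2}$ is the normal quantile. Its coverage is thus
\[
\P_\gamma\bigl(|\gamma|\le z_{\alpha/2}S/\sqrt{R+\tau^2}\bigr)+o_P(1),
\]
with $\gamma$ standard normal. Part 2 completes the proof. \qed

\subsection*{Proof of Proposition~\ref{prop:class}}

Part 1 is immediate. In parts 2 and 3, the functions have bounded means and bounded Lipschitz constants. Concentration of measure gives the $L^4$ bound. By compactness and the Cram\'er--Wold theorem, it suffices to prove asymptotic normality of $F=\sum_{l\le j}t_lf_l$, for fixed $t_l$ and arbitrary sequences $f_l\in\F$. We may assume that $\Var F$ is bounded below, since a subsequence with vanishing variance is trivial.

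For standard Gaussian inputs, Theorem 2.2 of \citet{chatterjee} bounds the total variation distance between $F$ and the matching normal law by
\[
\frac{2\sqrt5}{\Var F}\,\bigl(\E\|\nabla F\|_2^4\bigr)^{1/4}\bigl(\E\|\nabla^2F\|_{\op}^4\bigr)^{1/4}.
\]
For a network, $\nabla^2f=\sum_lD_l^T\mathrm{diag}(\sigma''\odot\beta_l)D_l$. Here $D_l$ is the Jacobian of the $l$th preactivation, $\beta_k=a$, and $\beta_l=W_{l+1}^T(\sigma'\odot\beta_{l+1})$. Since $\|D_l\|_{\op}\le C$ and $\|\beta_l\|_\infty\le C\delta_n$, the bound tends to zero.

For spherical inputs, compose $F$ with $z\mapsto z\,\rho(\|z\|_2^2/d)$, where $z$ is standard Gaussian, $\rho$ is smooth, and $\rho(t)=t^{-1/2}$ for $t\ge1/2$. With probability $1-e^{-cd}$ this map is the projection onto the sphere. Its first derivative is $O(1)$ and its second is $O(d^{-1/2})$, so the same bound applies.

For part 3, replace $\sigma$ by a mollification $\sigma_\eta$. By the Poincar\'e inequality, the change in $f$ has variance at most
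\[
C\,\|W_1\|_{\op}^2\,\|a\|_2^2\;\E\bigl[(\sigma'-\sigma_\eta')^2(x_{(1)})\bigr],
\]
where $x_{(1)}$ is the first coordinate of $x$. This coordinate has unit variance and a uniformly bounded density, so the bound tends to zero with $\eta$, uniformly in large $d$. Apply part 2 to the centered mollified networks and let $\eta\to0$. \qed

\subsection*{Proof of Proposition~\ref{prop:rf}}

All bounds below hold with probability tending to one over data and features. Let $H_{ij}=\sigma(\theta_j\cdot x_i/\sqrt d)$ and write $H=\bar\sigma\mathbf 1\mathbf 1^T+H^c$, where $\bar\sigma=\E H_{ij}$. Let $K=vHH^T/N$ and let $\mathbf y$ be the vector of responses.

The input and feature matrices have norm $O(\sqrt d)$. Given the inputs, the columns of $H^c$ are therefore independent, centered and $O(1)$-subgaussian, so $\|H^c\|_{\op}\le C\sqrt n$. Also $\|\mathbf y\|_2^2+\Tr K\le Cn$. The truncation argument in the Preliminaries then applies, and we may assume $s\le s_+$.

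Given $s$, the posterior of $a$ is Gaussian with mean and covariance
\[
\ha_s=\frac vNH^T(K+s)^{-1}\mathbf y,\qquad
\Sigma_s=\Bigl(\frac NvI+\frac{H^TH}s\Bigr)^{-1}.
\]
The Poincar\'e inequality gives $\Var f_a(x)\le C\|a\|_2^2$. Moreover, $\sqrt n\,|\E f_a|\le\|Ha\|_2+\|H^ca\|_2$. Hence
\begin{equation}\label{eq:norm}
\|f_a\|^2\le C\bigl(\|a\|_2^2+\|Ha\|_2^2/n\bigr)\le\frac Cn\,a^T\Sigma_s^{-1}a .
\end{equation}
Thus the covariance operator of $f$ given $s$ has norm $O(1/n)$. By the singular value decomposition of $H$, the vectors $\ha_s$ and $H\ha_s/\sqrt n$ are bounded and $C$-Lipschitz in $s$. By \eqref{eq:norm}, so is $f_{\ha_s}$ in $L^2$.

\emph{The weights are small.} Let $H_{-j}$ and $K_{-j}$ omit the $j$th column $h_j$ of $H$, and put $\mathbf r_j=(K_{-j}+s)^{-1}\mathbf y$. The Sherman--Morrison formula gives $|\ha_{s,j}|\le(v/N)|h_j^T\mathbf r_j|$. The vector $\mathbf r_j$ does not depend on $\theta_j$, so
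\[
\max_j|(h_j-\bar\sigma\mathbf 1)^T\mathbf r_j|\le C\sqrt{n\log n}.
\]
Both $\|H_{-j}^T\mathbf r_j\|_2$ and $\|(H^c_{-j})^T\mathbf r_j\|_2$ are $O(n)$, so $|\bar\sigma\mathbf 1^T\mathbf r_j|\le C\sqrt n$. Hence $\|\ha_s\|_\infty\stackrel{P}{\to}0$. The convergence is uniform in $s$ by the Lipschitz bound.

Since $\Sigma_s\preceq(v/N)I$, the posterior concentrates on a class
\[
\F=\{f_a:\ \|a\|_2\le B_0,\ \|f_a\|\le B_0,\ \|a\|_\infty\le\delta_n\}
\]
for some $B_0$ and $\delta_n\to0$. This class is covered by part 3 of Proposition~\ref{prop:class}. Also $\av{\|f\|^4}\le C$, so conditioning $\Pi$ on $\F$ changes $R$, $S^2$ and $\|\cC\|_{\op}$ by $o_P(1)$. We apply the earlier results to this conditioned prior, given the features. This is legitimate along subsequences on which the conditional failure probabilities tend to zero almost surely.

\emph{The noise variance concentrates.} Given $s$, the residual vector is Gaussian with mean $s(K+s)^{-1}\mathbf y$ and covariance at most $sI$. The noise vector $\boldsymbol\ep$ is independent of $K$ and of the values of $f_*$. A variance bound therefore gives
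\[
J=\frac{\boldsymbol\ep^T(K+s)^{-1}\mathbf y}{n\tau^2}+o_P(1)=\frac1n\Tr(K+s)^{-1}+o_P(1),
\]
uniformly in $s$ because both expressions are Lipschitz. By Jensen's inequality, the derivative of the normalized trace is at most $-(s_++\Tr K/n)^{-2}$. Lemma~\ref{lem:resp} gives $J_1-J_2\stackrel{P}{\to}0$, and hence $s_1-s_2\stackrel{P}{\to}0$. Since $f_{\ha_s}$ is Lipschitz in $s$, the law of total covariance gives $\|\cC\|_{\op}\stackrel{P}{\to}0$. Theorem~\ref{thm:exact} now applies.

\emph{The floor.} Projecting $\mathbf y$ off the column space of $H$ gives $T\ge\tau^2(1-N/n)-o_P(1)$. Together with \eqref{eq:sT}, this proves the first sufficient condition. For the second, the posterior variance of $\E_xf$ vanishes and $\Sigma_s\preceq(v/N)I$. Therefore
\[
\tau^2\le S^2+o_P(1)\le\av s+v\Var\sigma(\gamma)+o_P(1),
\]
which keeps $\av s$ away from $s_-$. \qed

\subsection*{Proof of Proposition~\ref{prop:ex}}

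\emph{Part 1.} Write each column of the design matrix as $\rho\sqrt n\,\boldsymbol\ep/\|\boldsymbol\ep\|_2$ plus an orthogonal vector of squared length $nt$. The $d$ pairs $(\rho,t)$ are independent and satisfy a large deviation principle with rate
\[
I(\rho,t)=\tfrac12(\rho^2+t-1-\log t).
\]
By first and second moment bounds, with high probability all pairs lie near the compact set $\{I\le c\}$, and the number near a point with $I<c$ has exponential rate $c-I$. For such pairs, $T=(1-\rho)^2+t+o_P(1)$ and $sJ=1-\rho+o_P(1)$. Integrating out $s$ gives a weight proportional to $T^{-n/2}e^{o(n)}$. The posterior therefore concentrates on the minimizers of $I+\frac12\log T$ over $\{I\le c\}$.

A minimizer is Pareto optimal for the convex functions $I$ and $T$. The Lagrange conditions then give $\rho=1-t$ with $0<t\le1$. On this curve,
\[
I=\tfrac12(t^2-t-\log t),\qquad I+\tfrac12\log T=\tfrac12\bigl(t^2-t+\log(1+t)\bigr).
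\]
The first function is decreasing and equals $c$ at $t=1/2$. The second is increasing. So the unique minimizer has $t=1/2$, which gives $s\stackrel{P}{\to}3/4$ and $J\stackrel{P}{\to}2/3$. By \eqref{eq:cr}, $\liminf\E S^2\ge3/2$. Since $Q=2$, \eqref{eq:bv} gives $\limsup(\E R+\tau^2)\le11/4-3/2=5/4$.

\emph{Part 2.} The marginal law of $\mathbf y$ is $\mathrm{Normal}(0,sK_0)$ for a matrix $K_0$ that does not depend on $s$. So $s$ concentrates at the empirical Bayes value $\mathbf y^TK_0^{-1}\mathbf y/n$ used by \citet{baek}. For a zero target, their Proposition 1 gives $S^2\stackrel{P}{\to}\tau^2$. The posterior mean is the RF ridge estimator. Its limiting risk is the strictly positive variance term in the formula of \citet{mm}.

\emph{Part 3.} Let $x=\beta z$, where $\beta\sim\mathrm{Bernoulli}(1/2)$, $z\sim\mathrm{Normal}(0,I_d/d)$ and $d/n\to\infty$. Let $f(x)=a\cdot x$ with $a\sim\mathrm{Normal}(0,I_d)$. Take $\tau^2=1/2$ and $f_*=\sqrt{7/2}\,\beta\gamma$, where $\gamma$ is an independent standard normal coordinate that the model ignores.

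The Gram matrix of the inputs differs from $\mathrm{diag}(\beta_i)$ by $o_P(1)$ in operator norm. Up to a constant, the log marginal likelihood divided by $n$ therefore converges to
\[
-\frac14\Bigl[\log s+\frac1{2s}+\log(s+1)+\frac4{s+1}\Bigr].
\]
Its derivative has the sign of $(1-s)(4s^2+s+1)$, so $s\stackrel{P}{\to}1$. The data affect only $n=o(d)$ directions of $a$. Hence $\|\hf\|\stackrel{P}{\to}0$ and $\langle\|f-\hf\|^2\rangle\stackrel{P}{\to}1/2$. This gives $S^2\stackrel{P}{\to}3/2$ and $R+\tau^2\stackrel{P}{\to}7/4+1/2=9/4$. \qed

\end{document}
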